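# Stochastic Complexity of Fully Factorized Variational Bayesian Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— Variational Bayesian learning of hidden Markov models is known to eliminate redundant hidden states under suitable priors. We show that the opposite happens when the trial distribution is also factorized over time. For almost every true model with M symbols, a stochastic complexity of order log n for n sequences of length T requires $M^{T/2+o(T)}$ hidden states, and this number suffices. With fewer states the stochastic complexity is linear in n. For long sequences, its coefficient per symbol lies between two negative powers of the number K of states. For almost every two-state true model we determine the exponent exactly.**

## I. Introduction

A hidden Markov model (HMM) with more states than its source is non-identifiable. Its Bayesian stochastic complexity has order $\log n$, with a coefficient determined by the singularities of the model [1]. Hosino, Watanabe and Watanabe [2] studied the corresponding quantity for variational Bayesian learning [3]. They found that it also has order $\log n$, and that redundant states are emptied when the transition hyperparameter is small.

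The trial distribution of [2] separates the parameter from the hidden path but keeps the dependence within the path. The fully factorized approximation, used for example in factorial HMMs [4], discards this dependence too. For a fixed model it can be biased and inconsistent [5], [6].

Non-identifiability suggests a way around this defect. Two HMMs can have the same output distribution and very different posteriors over paths. A learner may therefore use redundant states to make its own posterior factorize. We ask how much of the cost of factorization can be removed with K states. To our knowledge this question has not been studied.

The closest work is that of Marzen and Crutchfield [7]. They coarse-grain the filtering distribution and bound the number of predictive features from above by fractal dimensions. Their features are functions of the past. A variational posterior may be random and may depend on the entire future, and a lower bound must allow for both.

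In this paper, we find the exponential growth rate of the number of states needed for logarithmic stochastic complexity (Theorem 1). We then prove polynomial upper and lower bounds on the cost per symbol (Theorem 2), and match the two exponents for two-state sources (Theorem 3).

## II. HMMs and Dependence between Past and Future

### A. Discrete HMMs

The learner has K hidden states and $M\ge2$ symbols. As in [2], it starts at $y_1=1$:

$$P_\theta(x,y)=b_{1x_1}\prod_{t=2}^Ta_{y_{t-1}y_t}b_{y_tx_t}.$$

The true distribution $p_0$ is the output distribution of such a model with $K_0$ states and a strictly positive parameter $\theta^*=(A^*,B^*)$. Let $\pi$ be the stationary row vector of $A^*$. For a symbol $x$ and a word $w=x_1\cdots x_m$, put

$$W_x=A^*\,\mathrm{diag}(b^*_{1x},\dots,b^*_{K_0x}),\qquad W_w=W_{x_1}\cdots W_{x_m},\qquad p(w)=\pi W_w\mathbf 1 .$$

Thus $p$ is the stationary version of $p_0$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such factors.

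By positivity, all entries of $W_w$ are $\asymp p(w)$. Hence

$$p(uv)\asymp p(u)p(v),\qquad p_0(v\mid\text{any past})\asymp p(v).\tag{1}$$

Each $W_x$ strictly contracts Hilbert's projective metric [8]. Hence

$$|\log p_0(x_t|x_{<t})-\log p(x_t|x_{t-N}\cdots x_{t-1})|\le Ce^{-cN},\tag{2}$$

and the same holds with $p$ in place of $p_0$.

### B. Cross Ratios

Define the forward and backward vectors

$$\alpha^-(u)=\pi W_u/p(u),\qquad\alpha^+(v)=W_v\mathbf 1/p(v).$$

Let $o$ be the word consisting of $\ell$ copies of the symbol 1. We measure dependence across $o$ by

$$\Delta(u,v;u',v')=\log\frac{p(uov)\,p(u'ov')}{p(uov')\,p(u'ov)},$$

which is bounded by (1).

Suppose $K_0=2$ and $\det A^*\ne0$. Let $z^\pm$ be the logarithm of the ratio of the two coordinates of $\alpha^\pm$. These values lie in a bounded interval. They obey recursions

$$z^-(uw)=F_w^-(z^-(u)),\qquad z^+(wv)=F_w^+(z^+(v)).$$

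Differentiation shows that the Lipschitz constant of $F_w^\pm$ and the diameter of its range are at most $C\tau(w)$, where

$$\tau(w)=|\det W_w|/p(w)^2 .$$

We have $\tau(uv)\asymp\tau(u)\tau(v)$ and $e^{-C|w|}\le\tau(w)\le Ce^{-c|w|}$. In particular, $z^\pm$ extend to infinite words. For fixed $\ell$, multiplicativity of the determinant gives

$$|\Delta|\asymp|z^-(u)-z^-(u')|\,|z^+(v)-z^+(v')|.\tag{3}$$

## III. Fully Factorized Variational Approximation

### A. Variational Stochastic Complexity

Let $X^n$ consist of $n$ independent sequences of length $T$ from $p_0$. Write $S$ for the entropy of $p_0$, $\varphi$ for a product of Dirichlet priors on the rows of the parameter, and $D$ for Kullback information. Define

$$\overline F(X^n)=\inf_{r,q}\Big\{D(r\|\varphi)+\sum_{i=1}^n\mathbb E_{r,q_i}\log\frac{q_i(Y)}{P_\theta(X_i,Y)}\Big\},\qquad\overline F(n)=\mathbb E\overline F(X^n)-nS .$$

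The only change from [2] is the constraint $q_i(y)=\prod_tq_{i,t}(y_t)$.

Put

$$G(K,T)=\min_{\theta,Q}D(Q\|P_\theta),\qquad Q(x,y)=p_0(x)\prod_{t=1}^Tq_t(y_t|x).\tag{4}$$

The minimum exists by compactness and lower semicontinuity. It is nonincreasing in K.

**Lemma 1.** As $n\to\infty$, $\overline F(n)/n\to G(K,T)$. If $G(K,T)=0$, then $\overline F(n)=O(\log n)$.

(Proof of Lemma 1).

Take a minimizer of (4). Let $r$ be the prior conditioned on $\{(1-1/n)\theta+\theta'/n\}$, where $\theta'$ ranges over all parameters. This set has prior mass at least $n^{-C}$. On it, each complete likelihood is at least $(1-1/n)^{2T}P_\theta$. Hence $0\le\overline F(n)\le nG+O(\log n)$.

Conversely, Jensen's inequality gives $\mathbb E_r\log P_\theta\le\log P_{\bar\theta}$, where $\bar\theta=\mathbb E_r\theta$. The loss $\mathbb E_q\log(q/P_{\bar\theta})$ of every sequence is nonnegative. If $\hat p$ is the empirical distribution, it follows that

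$$\overline F(X^n)\ge n(G+S)\min_x\hat p(x)/p_0(x).$$

The expectation of the last factor tends to 1.

(End of proof of Lemma 1).

The cost per symbol for long sequences is described by

$$\underline g_K=\liminf_{T\to\infty}G(K,T)/T,\qquad\overline g_K=\limsup_{T\to\infty}G(K,T)/T .$$

### B. Information Carried by Adjacent States

Factorization is a constraint on pairs of adjacent states, which have $K^2$ values. The next lemma shows that some pair carries little more information than a single state.

**Lemma 2.** Let $U,Y_1,\dots,Y_\ell,V$ be a Markov chain in which each $Y_t$ has at most K values, and let $\mathcal R$ be a relation between values of $(U,V)$. Suppose the following.

- For every $t<\ell$, two copies of $(U,V)$ that are conditionally independent given $(Y_t,Y_{t+1})$ satisfy $\mathcal R$ with probability at least $1-\delta$.
- Two independent copies satisfy $\mathcal R$ with probability at most $\varepsilon\le1$.

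Then

$$(1-\delta)\log\frac1\varepsilon\le\frac{\ell}{\ell-1}\log K+\log2 .$$

(Proof of Lemma 2).

By the Markov property, the mutual information satisfies

$$I(U,V;Y_t,Y_{t+1})=I(U,V;Y_t)+I(V;Y_{t+1})-I(V;Y_t).$$

The sum over $t<\ell$ is at most $\ell\log K$, so one term is at most $\frac{\ell}{\ell-1}\log K$. By data processing, this term bounds the mutual information between the two copies. Applying data processing again, to the indicator of $\mathcal R$, gives the claim.

(End of proof of Lemma 2).

## IV. Main Results

We assume the following conditions.

(A1) The true HMM has $K_0\ge2$ states, and all its parameters are strictly positive.

(A2) The priors are Dirichlet distributions with arbitrary fixed positive hyperparameters.

(A3) The trial distribution is factorized over time.

"Almost every" refers to Lebesgue measure on the true parameter.

**Theorem 1.** Assume (A1)–(A3). For each T there is a number $K^*(T)$ such that $\overline F(n)=O(\log n)$ if $K\ge K^*(T)$, while $\overline F(n)/n$ has a positive limit if $K<K^*(T)$. For almost every $\theta^*$,

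$$M^{T/2-C\sqrt T}\le K^*(T)\le4M^{T/2}.$$

(Proof of Theorem 1).

By Lemma 1, $K^*(T)$ is the least K with $G(K,T)=0$.

For the upper bound, note that $x_1$ is independent of the other symbols and can be emitted by state 1. For $2\le t\le\lceil T/2\rceil$, let the state be the word $x_2\cdots x_t$. At later times let it be $x_t\cdots x_T$. Use disjoint sets of states at different times. This process is Markov, each state determines its symbol, and $x$ determines the path. Thus $G=0$ with at most $4M^{T/2}$ states.

For the lower bound, we first show that almost every $\theta^*$ satisfies

$$p_0(1uov)\,p_0(1u'ov')\ne p_0(1uov')\,p_0(1u'ov)\tag{5}$$

for all $\ell$, all $u\ne u'$ of equal length, and all $v\ne v'$ of equal length. It suffices to show that each difference is a nonzero polynomial. By restricting the parameter, we may take $K_0=2$. With $e_1=(1,0)$, the difference is

$$(b_{11}^*)^2\det\begin{pmatrix}e_1W_u\\e_1W_{u'}\end{pmatrix}\cdot\det W_o\cdot\det(W_v\mathbf 1,\,W_{v'}\mathbf 1).$$

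From the first determinant, factor out the common suffix of $u,u'$. From the last, factor out the common prefix of $v,v'$ and one further $A^*$. The two remaining determinants are nonzero when $A^*$ has equal rows and the ratios $b^*_{1x}/b^*_{2x}$ are distinct. Every factor is therefore a nonzero polynomial, which proves (5).

Now suppose $Q=P_\theta$ in (4), with T large. Put $\ell=\lceil\sqrt T\rceil$. Restrict to sequences $x=1uov$, where $|u|=j=\lfloor(T-1-\ell)/2\rfloor$ and $|v|\ge j$. Reweight by $1/(p(u)p(v))$ and normalize. By (1), the law of $(U,V)$ is within constant factors of uniform. Moreover $U$, the states at the positions of $o$, and $V$ form a Markov chain.

For adjacent positions $t,t+1$ in $o$, factorization gives

$$p_0(x)=\frac{Q(x,y_t)\,Q(x,y_{t+1})}{Q(x,y_t,y_{t+1})}$$

wherever the denominator is positive. Fix $y_t,y_{t+1}$. Since $Q=P_\theta$, each of the three factors is a function of $u$ times a function of $v$. By (5), two conditionally independent copies must have $U=U'$ or $V=V'$. For independent copies this has probability at most $CM^{-j}$. Lemma 2 gives $j\log M-C\le\frac\ell{\ell-1}\log K$, as required.

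(End of proof of Theorem 1).

Next we let T grow with K fixed. This requires a quantitative form of the preceding argument.

Call a triple $(d,h,\chi)$, with $d\ge0$ and $0<h\le\chi$, *admissible* if the following holds for every fixed $\ell$ and every sufficiently large integer $C_1$. For large $k$ there are distributions $\mu,\nu$ on words of length $N=C_1k$ such that

$$\mu\le e^{dk}p,\qquad\nu\le e^{dk}p,\qquad(\mu\otimes\nu)^{\otimes2}\{|\Delta|\le e^{-\chi k}\}\le e^{-hk+o(k)}.\tag{6}$$

**Lemma 3.** If $(d,h,\chi)$ is admissible, then $\underline g_K\ge K^{-2(d+\chi)/h-o(1)}$ as $K\to\infty$.

(Proof of Lemma 3).

Fix $\ell\ge3$ and $0<\eta<\chi$, and put

$$k=\lceil(1+2/\ell)h^{-1}\log K\rceil,\qquad g=e^{-2(d+\chi+\eta)k},\qquad L=\lceil e^{(2d+2\chi+\eta)k}\rceil .$$

Choose $C_1$ so large that $Le^{-cN}\le e^{-2\chi k}$, with $c$ from (2). Since $\ell$ and $\eta$ are arbitrary, it suffices to prove $\underline g_K\ge g$ for large K.

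Suppose this fails for infinitely many K. For each of them, choose $T\ge10L$ and $Q,\theta$ with $D(Q\|P_\theta)\le gT$. All limits below are along these K, and constants do not depend on K or T.

Write $Z_t=(X_t,Y_t)$. Let P be the time-inhomogeneous Markov chain having the same laws of adjacent pairs as Q. With $\delta_t=I_Q(Z_t;Z_{<t}|Z_{t-1})$, the chain rule gives

$$D(Q\|P)=\sum_t\delta_t\le gT,\qquad D(Q_{\mathcal I}\|P_{\mathcal I})\le\sum_{t\in\mathcal I}\delta_t\tag{7}$$

for the marginals on any interval $\mathcal I$.

*Step 1: a long sum of local terms is small.* Let $\hat q_t$ be the conditional probability of $Y_t$ under P, given X and all other states. It depends only on $Z_{t-1},Z_t,Z_{t+1}$. Partition time into intervals of length L, the last possibly shorter. For each interval $\mathcal I$ define

$$\xi=\sum_{t\in\mathcal I}\log\frac{p_0(X_t|X_{<t})\,q_t(Y_t|X)}{P(Z_t|Z_{t-1})},\qquad\xi_{\rm even}=\sum_{t\in\mathcal I,\ t\text{ even}}\log\frac{q_t(Y_t|X)}{\hat q_t},$$

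and define $\xi_{\rm odd}$ similarly.

Summed over the intervals, $\mathbb E_Q\xi$ equals $D(Q\|P)$. Given X and the odd states, the even states are independent under both Q and P. Hence the sum of $\mathbb E_Q\xi_{\rm even}$ is a conditional Kullback information, at most $gT$, and $\mathbb E_Qe^{-\xi_{\rm even}}\le1$. The same holds for $\xi_{\rm odd}$.

We also have $\mathbb E_Qe^{-\xi}\le K$. Indeed, the factors $q_t$ with $t\in\mathcal I$ cancel. Bound the factor at the time preceding $\mathcal I$ by 1. Each of the K values of that state then contributes at most 1.

Now use $\mathbb E|\xi|\le\mathbb E\xi+2\log(1+\mathbb Ee^{-\xi})$, together with (7) and Markov's inequality over the intervals. We obtain an interval $\mathcal I$, having two neighbors of length L, with the following properties.

- The three sums have $L^1(Q)$ norms at most $Ck$.
- The sum of $\delta_t$ over $\mathcal I$ and its neighbors is at most $CLg=o(1)$.

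In $\xi-\xi_{\rm even}-\xi_{\rm odd}$, all the nonlocal factors $q_t$ cancel. By (2), the variable

$$R=\sum_{t\in\mathcal I}\log p(X_t|X_{t-N}\cdots X_{t-1})+\sum_{t\in\mathcal I}\log\frac{\hat q_t}{P(Z_t|Z_{t-1})}\tag{8}$$

therefore satisfies $\mathbb E_Q|R|\le Ck$.

*Step 2: a bounded martingale.* Put $\omega=k^{-2}$ and $\Xi_t=\mathbb E_P[e^{i\omega R}|Z_{\le t}]$. Let $R_t$ be the sum of those terms of (8) that involve only times up to $t$. Since P is Markov,

$$\Xi_t=e^{i\omega R_t}f_t(Z_{t-N+1},\dots,Z_t)$$

for some function $f_t$.

On $\mathcal I$ and its neighbors, P and Q have total variation distance $o(1)$ by Pinsker's inequality. Thus $\mathbb E_P|e^{i\omega R}-1|\to0$. By Doob's inequality, the event

$$\mathcal B=\{\min_{t\in\mathcal I}|\Xi_t|<1/2\}$$

has probability $o(1)$ under P, and hence under Q.

*Step 3: reweighting one window.* Place $J\asymp L/k$ disjoint windows of length $2N+\ell$ in $\mathcal I$. In window $j$, let U and V be the first and last N symbols, ending at times $t_0$ and $t_1$. Put

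$$\Phi_j=\frac{\mu(U)\nu(V)}{p(U)p(V)}\,1\{\text{the middle word is }o\}\le e^{2dk}.$$

By (1), the conditional Q-expectation of $\Phi_j$ given earlier symbols is $\asymp1$. Consequently

$$\mathbb E_Q\Big(J^{-1}\sum_j\Phi_j\Big)^2\le C+Ce^{2dk}/J\le C'.$$

By the Cauchy–Schwarz inequality, the average of $\mathbb E_Q[\Phi_j1_{\mathcal B}]$ over $j$ is $o(1)$. Orthogonality of martingale increments gives $\sum_j\mathbb E_P|\Xi_{t_1}-\Xi_{t_0}|^2\le1$. We can therefore choose one window, with marginals $Q_j,P_j$, such that

$$\mathbb E_Q[\Phi_j1_{\mathcal B}]=o(1),\qquad D(Q_j\|P_j)\le Ckg,\qquad\mathbb E_P|\Xi_{t_1}-\Xi_{t_0}|^2\le Ck/L.\tag{9}$$

Let $\tilde Q$ and $\tilde P$ be the normalizations of $\Phi_jQ_j$ and $\Phi_jP_j$. Kullback information dominates squared Hellinger distance, so

$$\big\|\sqrt{\Phi_jQ_j}-\sqrt{\Phi_jP_j}\big\|_2^2\le Cke^{-2(\chi+\eta)k}.$$

Both normalizing constants are thus $\asymp1$. It follows that $\tilde P\le Ce^{2dk}P_j$, and that the total variation distance between $\tilde P$ and $\tilde Q$ is at most $e^{-\chi k}$.

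The quantities $|\Xi_{t_0}|$ and $|\Xi_{t_1}-\Xi_{t_0}|$ depend only on the window. By (9), with $\tilde P$-probability $1-o(1)$ the first is at least $1/2$ and the second is at most $e^{-(\chi+\eta/4)k}$. On this event,

$$\omega(R_{t_1}-R_{t_0})+\arg f_{t_1}-\arg f_{t_0}=O(e^{-(\chi+\eta/4)k})\pmod{2\pi}.\tag{10}$$

*Step 4: exchanging pasts and futures.* Under $\tilde P$, the word U, the $\ell$ middle states and the word V form a Markov chain. Fix adjacent middle times $t,t+1$. Given $(Y_t,Y_{t+1})$, the parts of the window to their left and right are independent.

By (2) and (8), for fixed $(Y_t,Y_{t+1})$ the left side of (10) equals

$$\omega\log p(UoV)+(\text{function of the left part})+(\text{function of the right part})+O(e^{-2\chi k}).$$

Draw two conditionally independent windows and form the four combinations of their left and right parts. Each combination has law $\tilde P$, so all four satisfy (10) with probability $1-o(1)$. Their alternating sum gives $\omega\Delta=O(e^{-(\chi+\eta/4)k})$ modulo $2\pi$. Since $\Delta$ is bounded and $\omega=k^{-2}$, we obtain $|\Delta|\le e^{-\chi k}$.

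Under $\tilde Q$, the law of $(U,V)$ is at most $C\mu\otimes\nu$. By (6), two independent samples from $\tilde P$ satisfy $|\Delta|\le e^{-\chi k}$ with probability at most $e^{-hk+o(k)}+2e^{-\chi k}$. Lemma 2 now yields

$$(1-o(1))hk\le\frac{\ell}{\ell-1}\log K+\log2 .$$

This contradicts the choice of $k$, because $1+2/\ell>\ell/(\ell-1)$.

(End of proof of Lemma 3).

We add a condition that holds for almost every $\theta^*$.

(A4) $A^*$ is invertible, and the true emission distributions are pairwise distinct.

**Theorem 2.** Assume (A1)–(A4). For all sufficiently large K,

$$K^{-C}\le\underline g_K\le\overline g_K\le CK^{-2/(K_0-1)}.$$

In particular, $\underline g_K>0$ for every K.

(Proof of Theorem 2).

For the upper bound we coarse-grain the filter, as in [7]. The vectors $\alpha W_x/(\alpha W_x\mathbf 1)$, with $\alpha$ a probability vector, lie in a compact subset of the open simplex. Cover it by an $\varepsilon$-net in Hilbert's metric, using $O(\varepsilon^{1-K_0})$ points.

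The initial state carries the first unit vector and has the true emission distribution of state 1. Every other state is a pair $(x,\alpha)$, with $\alpha$ in the net, and emits $x$. From a state carrying $\alpha$, choose the next symbol $x'$ with probability $\alpha W_{x'}\mathbf 1$ and round the updated vector to the net.

Each sequence has exactly one path. By contraction, the stored vector stays within $C\varepsilon$ of the true filter. The Kullback information is therefore $O(\varepsilon^2)$ per symbol.

For the lower bound, the algebra generated by the $W_x$ contains $A^*=\sum_xW_x$ and its inverse. By (A4) it then contains all diagonal matrices, and by positivity of $A^*$ it contains all matrices. Let $\alpha_1$ be the left Perron vector of $W_1$. There are thus $K_0$ words $w$ for which the vectors $\alpha_1W_w$ form a basis. Prefix these words with long runs of the symbol 1, to a common length $m_0$. Then, for every column vector $\psi$, one of the resulting words satisfies

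$$|\alpha W_w\psi|\ge c\|\psi\|\quad\text{for all probability vectors }\alpha .$$

Draw $u=u_0w_k\cdots w_1$ from $p$, where $|w_i|=m_0$, and reveal its blocks from the right. By (1), at each step $w_i$ has conditional probability at least $c$ of being the word just described for the vector $W_{w_{i-1}\cdots w_1}\psi$. By invertibility, this vector has norm at least $c^i\|\psi\|$. Hence

$$p\{u:|\alpha^-(u)\psi|<c^k\|\psi\|\}\le(1-c)^k.\tag{11}$$

The symmetric argument applies to $\alpha^+$ and row vectors.

For fixed $\ell,u',v'$ we have $|\Delta|\asymp|\alpha^-(u)\Gamma\alpha^+(v)|$, where

$$\Gamma=\big(\alpha^-(u')W_o\alpha^+(v')\big)W_o-W_o\alpha^+(v')\alpha^-(u')W_o .$$

The first term has singular values bounded below, and the second has rank one. So $\|\Gamma\|\ge c_\ell>0$, uniformly in $u',v'$. Apply (11) first to $\alpha^+(v)$ with the largest row of $\Gamma$, and then to $\alpha^-(u)$ with $\Gamma\alpha^+(v)$. This gives $|\Delta|\ge c_\ell c^{2k}$ outside probability $2(1-c)^k$. Thus some triple $(0,h,\chi)$ is admissible with $\mu=\nu=p$, and Lemma 3 applies.

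(End of proof of Theorem 2).

Finally, we consider two-state sources. For $0\le s\le1$, define $\beta(s)$ by

$$\lim_{m\to\infty}\frac1m\log\sum_{|w|=m}p(w)^s\tau(w)^{\beta(s)}=0 .$$

The limit exists because $p$ and $\tau$ are multiplicative up to constants. The solution is unique because $\tau$ decays exponentially. Put

$$\gamma=2\max\Big\{\frac{1-\beta(s)}{s}:\ 0<s\le1,\ \beta(s)\le s\Big\}.\tag{12}$$

**Theorem 3.** Assume (A1)–(A4) and $K_0=2$. For almost every $\theta^*$, as $K\to\infty$,

$$\underline g_K=K^{-\gamma+o(1)},\qquad\overline g_K=K^{-\gamma+o(1)}.$$

The upper bound holds for every $\theta^*$ satisfying the assumptions.

(Proof of Theorem 3).

*Step 1: an extremal distribution on blocks.* For large $m$, define $\beta_m(s)$ by $\sum_{|w|=m}p(w)^s\tau(w)^{\beta_m(s)}=1$. This function is smooth and decreasing, and $\beta_m=\beta+O(1/m)$ uniformly. Let $s_m$ solve $\beta_m(s_m)=s_m$. Since $\beta(0)>0$, the numbers $s_m$ are bounded away from zero.

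Let $s$ maximize $(1-\beta_m(s))/s$ on $[s_m,1]$, and call the maximum $\sigma_m$. Then $2\sigma_m\to\gamma$. Abbreviating $\beta_m(s)$ to $\beta$, put

$$\rho(w)=p(w)^s\tau(w)^\beta,\qquad\lambda=\frac{1-s}{1-\beta}\in[0,1].$$

Direct substitution gives

$$p\,\tau\,(\rho^{\lambda}\tau^{1-\lambda})^{-\sigma_m}=\rho.\tag{13}$$

Let $H,E,\Lambda$ be the $\rho$-expectations of $-\log\rho$, $-\log p$ and $-\log\tau$. All three are $\asymp m$. We have $H=sE+\beta\Lambda$ and $\beta_m'(s)=-E/\Lambda$, so the maximized function has derivative $(H/\Lambda-1)/s^2$. There are three cases.

- At an interior maximum, $H=\Lambda$.
- At $s=1$, $H\ge\Lambda$ and $\rho=p$.
- At $s=s_m$, $H\le\Lambda$ and $H=s(E+\Lambda)$.

In each case,

$$E-H+\Lambda=\sigma_m\min(H,\Lambda).\tag{14}$$

*Step 2: dimension of the filter.* We use two published results.

(a) Solomyak and Takahashi [9, Theorem 2.10]. Consider finitely many uniformly contracting real-analytic maps of a compact interval into its interior, depending analytically on a parameter in a compact interval. Suppose that two infinite compositions with different outermost maps never have identically equal limits as functions of the parameter. Fix a point. Then, outside a parameter set of Hausdorff dimension zero, there is $c>0$ such that, for large $j$, its images under $j$-fold compositions with different outermost maps are at least $c^j$ apart.

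(b) Hochman and Solomyak [10, Theorem 1.1 and Section 2.3]. Consider a finitely supported distribution on $SL_2(\mathbb R)$, with entropy $H$ and Lyapunov exponent $\Lambda_*/2$. Suppose its support generates an unbounded group preserving no finite set of lines. Suppose also that products along distinct words of length $j$ are at least $c^j$ apart. Then its stationary measure on the projective line is exact dimensional, with dimension $\min(1,H/\Lambda_*)$.

Assume that the ratios $b^*_{1x}/b^*_{2x}$ are distinct. Apply (a) to the maps $F^-_x$, with the parameter $a^*_{21}$ ranging over any compact subinterval of $(0,1)$ containing $a^*_{11}$. At $a^*_{21}=a^*_{11}$ these maps are distinct constants, so the hypothesis holds.

Put $\hat W_w=W_w/\sqrt{|\det W_w|}$. Its entries are bounded below, so $|F^-_w(0)-F^-_{w'}(0)|\le C\|\hat W_w-\hat W_{w'}\|$. Cancelling a common suffix loses only an exponential factor, and short words are handled by adding a common prefix. By Fubini's theorem, the separation hypothesis of (b) holds for almost every $\theta^*$.

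Take $m$ even. Each $\hat W_w$ with $|w|=m$ has determinant 1 and two distinct positive eigenvalues. The group is therefore unbounded, and a finite invariant set of lines would consist of common eigenlines. The $W_x$ would then have a common left or right Perron vector. This is impossible, because the ratios $b^*_{1x}/b^*_{2x}$ are distinct.

Thus (b) applies to these matrices and to their transposes, with weights $\rho$. Since $\|\hat W_w\|^2\asymp1/\tau(w)$, we have $\Lambda_*=\Lambda+O(1)$. Let $\mu_\infty^\pm$ be the law of $z^\pm$ for an infinite word of independent $\rho$-blocks. Both laws have exact dimension greater than

$$\delta=\min(1,H/\Lambda)-C/m .$$

*Step 3: the lower bound.* Fix a large even $m$. Put $d=E-H+C_2$, $\chi=\Lambda-C_2$ and $\varepsilon=e^{-\chi k}$, where $C_2$ is large and independent of $m$. By exact dimensionality there is a set $\mathcal E$ with $\mu^-_\infty(\mathcal E)\ge3/4$ such that

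$$\mu^-_\infty([z-\varrho,z+\varrho])\le C_m\varrho^\delta\qquad(z\in\mathcal E,\ \varrho>0).$$

Call a word $\bar u=w_1\cdots w_k$ *good* if

- $\prod_i\rho(w_i)/p(w_i)\le e^{(E-H+1)k}$,
- $\tau(\bar u)\le\varepsilon$, and
- some infinite left extension of $\bar u$ has $z^-\in\mathcal E$.

By the law of large numbers, good words have $\rho^{\otimes k}$-probability at least $1/2$ for large $k$. Define $\mu$ by drawing $\bar u$ from $\rho^{\otimes k}$ conditioned to be good, and extending it on the left to length N by an independent $p$-word. By (1), $\mu\le e^{dk}p$.

All left extensions of a good word have values of $z^-$ within $C\varepsilon$ of one another and of $\mathcal E$. Hence, under $\mu$, the variable $z^-$ falls in any interval of length $\varrho\ge\varepsilon$ with probability at most $C_m\varrho^\delta$. Construct $\nu$ symmetrically.

Use (3), and split $|z^-(u)-z^-(u')|$ into dyadic ranges above $\varepsilon$. This gives

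$$(\mu\otimes\nu)^{\otimes2}\{|\Delta|\le\varepsilon\}\le C_{m,\ell}\,k\,\varepsilon^\delta .$$

So $(d,\delta\chi,\chi)$ is admissible. By (14), $(d+\chi)/(\delta\chi)=\sigma_m+O(1/m)$. Applying Lemma 3 and letting $m\to\infty$ proves $\underline g_K\ge K^{-\gamma-o(1)}$.

*Step 4: choosing what to remember.* For the upper bound, let $k$ be large and $m=\lceil\sqrt k\rceil$. Cut the two-sided stationary output into blocks $w_j$ of length $m$. Define

$$h(w)=\lceil-\log\rho(w)\rceil,\qquad\chi(w)=\lfloor-\log(C_3\tau(w))\rfloor,\qquad\kappa=\lambda h+(1-\lambda)\chi .$$

Here $C_3$ is chosen so that $F^\pm_w$ has Lipschitz constant at most $\frac12e^{-\chi(w)}$. All three functions are $\asymp m$. Extend them additively to intervals of blocks. By (13),

$$\sum_wp(w)e^{-\chi(w)+\sigma_m\kappa(w)}\le C.\tag{15}$$

Let $\mathcal I_j^-$ and $\mathcal I_j^+$ be the longest intervals with $\kappa\le k$ that end and start, respectively, at $j$. Let $\mathcal I_j$ be the one with larger $\chi$, breaking ties by a fixed rule. Keep those $\mathcal I_j$ that are maximal under inclusion, and let $[l_j,r_j]$ be the leftmost kept interval containing $j$. The kept intervals are ordered by both endpoints, so $l_j$ and $r_j$ are nondecreasing. Put

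$$\varepsilon_j^-=e^{-\chi([l_j,j])},\qquad\varepsilon_j^+=e^{-\chi([j+1,r_j])}.$$

Both numbers are at least $e^{-Ck}$.

The *type* of a block records $h(w)$, $\chi(w)$, and whether $w=1\cdots1$. The *profile* at $j$ lists the types within distance $J=\lceil C_4k/m\rceil$ of $j$. For large $C_4$, the profile determines $j-l_j$, $r_j-j$ and $\varepsilon_j^\pm$.

Suppose $[l_0,r_0]=\mathcal I_j$, and put $\mathcal I=\mathcal I_j^-\cup\mathcal I_j^+\subset[-J,J]$. We chose the side with larger $\chi$, so $(\varepsilon_0^-\varepsilon_0^+)^2\le e^{-\chi(\mathcal I)}$. Also $\kappa(\mathcal I)\ge2k-Cm$. Summing over the possible intervals and using (1) and (15), we obtain

$$\mathbb E(\varepsilon_0^-\varepsilon_0^+)^2\le e^{-2\sigma_mk+Cm}\sum_{\mathcal I\subset[-J,J]}\mathbb Ee^{-\chi(\mathcal I)+\sigma_m\kappa(\mathcal I)}\le e^{-\gamma k+o(k)}.\tag{16}$$

*Step 5: the hidden states.* Let $z_j^-=z^-(\cdots w_{j-1}w_j)$ and $z_j^+=z^+(w_{j+1}w_{j+2}\cdots)$. Define approximations by

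$$\hat z_j^-=\mathrm{round}\,F^-_{w_j}(\hat z^-_{j-1}),\qquad\hat z_j^+=\mathrm{round}\,F^+_{w_{j+1}}(\hat z^+_{j+1}),$$

where rounding is to the nearest multiple of $\varepsilon_j^-$ or $\varepsilon_j^+$, respectively.

We make one exception. If the J blocks ending at $j$ all equal $1\cdots1$, let $\hat z_j^-$ be the rounded fixed point of $F^-_1$. Reset $\hat z_j^+$ similarly, using the J blocks after $j$. For large $C_4$, the fixed point is within $\varepsilon_j^\pm$ of $z_j^\pm$. Resets occur infinitely often in both directions almost surely, so the recursions are well defined.

Monotonicity of $l_j$ and $r_j$ gives

$$e^{-\chi(w_j)}\varepsilon^-_{j-1}\le\varepsilon^-_j,\qquad e^{-\chi(w_{j+1})}\varepsilon^+_{j+1}\le\varepsilon^+_j .$$

By induction from a reset, $|\hat z_j^\pm-z_j^\pm|\le2\varepsilon_j^\pm$. Define the stationary process

$$Y_j=(w_j,\ \text{profile at }j,\ \hat z_j^-,\ \hat z_j^+).$$

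The first two components have at most $M^m(Cm^2)^{2J+1}=e^{o(k)}$ values. Given the profile, we count the pairs $(\hat z_j^-,\hat z_j^+)$ in two ways.

- They lie on a grid with at most $Ce^{\chi([l_j,r_j])}$ points.
- The blocks in $[l_j,r_j]$ have at most $e^{h([l_j,r_j])}$ values. Each choice determines $z_j^\pm$ within $C\varepsilon_j^\pm$, and so allows at most C pairs.

The smaller count is at most $Ce^{\kappa([l_j,r_j])}\le Ce^k$. Hence $Y_j$ has at most $e^{k+o(k)}$ values.

*Step 6: the process is nearly Markov.* Call $w_{\le0}$ the past and $w_{>0}$ the future. Once the profile at 0 is fixed, $\hat z_0^-$ depends only on the past and $\hat z_0^+$ only on the future. Thus $\{Y_0=y\}$ is a product of a set of pasts and a set of futures. On this event, the recursions show that $Y_{<0}$ is a function of the past and $Y_1$ is a function of the future.

Relative to the product of their marginals, past and future have joint density $\alpha^-\alpha^+$. Its logarithm is $\log(1+e^{z_0^-+z_0^+})$, plus a function of the past and a function of the future. The mixed derivative is bounded. Hence, given $Y_0=y$, the log density relative to a suitable product distribution is $O(\varepsilon_0^-\varepsilon_0^+)$. The conditional mutual information is therefore $O((\varepsilon_0^-\varepsilon_0^+)^2)$.

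Let $H_0$ be the entropy rate of $p$. The process Y and the block process are stationary codings of each other, so Y has entropy rate $mH_0$. By (16),

$$H(Y_1|Y_0)-mH_0=I(Y_1;Y_{<0}|Y_0)\le e^{-\gamma k+o(k)}.\tag{17}$$

Now form an HMM with states $(y,i)$, $1\le i\le m$. State $(y,i)$ emits the $i$th symbol of the block in $y$. It moves to $(y,i+1)$ if $i<m$, and $(y,m)$ moves to $(y',1)$ with probability $\Pr(Y_1=y'|Y_0=y)$. Mix each transition and emission row with the uniform distribution, with a small weight $\iota$. The prescribed initial state then costs only a bounded amount.

Let $q$ be the point mass on a most likely path. This path is at least as likely as the one supplied by Y. Under $p$, its expected loss is therefore at most

$$TH(Y_1|Y_0)/m+O(\iota T)+O(1).$$

Coupling the true hidden chains makes samples from $p_0$ and $p$ differ in a bounded expected number of symbols. So the same bound holds under $p_0$. Subtract $S=TH_0+o(T)$, and let $T\to\infty$ and then $\iota\to0$. By (17), $\overline g_K\le e^{-\gamma k+o(k)}$ for some $K\le e^{k+o(k)}$. Monotonicity in K completes the proof.

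(End of proof of Theorem 3).

## V. Discussion

First, the elimination of redundant states found in [2] depends on keeping the hidden path unfactorized. Fix T and a finite range of model sizes containing $K^*(T)$. For large $n$, the averaged fully factorized criterion is minimized at some $K\ge K^*(T)$, whatever the hyperparameters. Even for a two-state source, this size is exponential in T. All our upper bounds use a single path for each sequence, so the same bounds hold for the hard assignments of Viterbi training. Soft assignments do not improve the exponents in Theorems 1 and 3.

Second, the coefficients in [2] depend only on the model sizes and the prior, whereas $\gamma$ depends on the values of the true parameter. Taking $s=1$ in (12) shows $\gamma\ge2$. Let $\Lambda_0=\lim_m-\frac1m\mathbb E_p\log\tau(w)$, where $|w|=m$, be the rate at which the filter forgets. Jensen's inequality gives $\beta(s)\ge(1-s)H_0/\Lambda_0$, so $\gamma=2$ whenever $H_0\ge\Lambda_0$. This includes slowly switching chains with sufficiently similar emissions. In contrast, $\gamma\to\infty$ as $A^*$ approaches a positive matrix of rank one.

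Third, the construction in Theorem 3 uses the ability of a variational posterior to look ahead. Storing only the past costs the mean square of the precision. Choosing the better of past and future replaces this by the square of the mean, which is the content of (16). Accordingly, the equation $\beta(s)=s$ has the form known for the quantization dimension of order one [11]. The maximum in (12) allows for overlaps of the filter maps, and a related correction occurs for self-similar measures [12]. States computed from both directions go back to Schützenberger's bimachines [13], and exchanging pasts and futures is the rectangle argument of communication complexity [14].

Our results concern the global minimum, with $n\to\infty$ taken first. They do not say whether iterative updates find this minimum. The exact exponent for $K_0\ge3$ also remains open.

## VI. Conclusions

We analyzed variational Bayesian HMMs whose trial distribution is factorized over time. Redundant states reduce the cost of this factorization, but removing its linear term requires exponentially many states in the sequence length. The cost per symbol decreases polynomially in the number of states, with the exponent (12) for almost every two-state source.

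## References

[1] S. Watanabe, "Algebraic analysis for non-identifiable learning machines," *Neural Computation*, vol. 13, no. 4, pp. 899–933, 2001.

[2] T. Hosino, K. Watanabe, S. Watanabe, "Stochastic complexity of variational Bayesian hidden Markov models," in *Proc. International Joint Conference on Neural Networks*, 2005.

[3] H. Attias, "Inferring parameters and structure of latent variable models by variational Bayes," in *Proc. 15th Conference on Uncertainty in Artificial Intelligence*, 1999, pp. 21–30.

[4] Z. Ghahramani, M. I. Jordan, "Factorial hidden Markov models," *Machine Learning*, vol. 29, pp. 245–273, 1997.

[5] B. Wang, D. M. Titterington, "Lack of consistency of mean field and variational Bayes approximations for state space models," *Neural Processing Letters*, vol. 20, no. 3, pp. 151–170, 2004.

[6] R. E. Turner, M. Sahani, "Two problems with variational expectation maximisation for time series models," in *Bayesian Time Series Models*, Cambridge University Press, 2011.

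[7] S. E. Marzen, J. P. Crutchfield, "Nearly maximally predictive features and their dimensions," *Physical Review E*, vol. 95, 2017. arXiv:1702.08565.

[8] G. Birkhoff, "Extensions of Jentzsch's theorem," *Transactions of the American Mathematical Society*, vol. 85, pp. 219–227, 1957.

[9] B. Solomyak, Y. Takahashi, "Diophantine property of matrices and attractors of projective iterated function systems in $\mathbb{RP}^1$," *International Mathematics Research Notices*, 2021. arXiv:1902.11059.

[10] M. Hochman, B. Solomyak, "On the dimension of Furstenberg measure for $SL_2(\mathbb R)$ random matrix products," *Inventiones Mathematicae*, vol. 210, pp. 815–875, 2017. arXiv:1610.02641.

[11] S. Graf, H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer, 2000.

[12] J. Barral, D.-J. Feng, "On multifractal formalism for self-similar measures with overlaps," *Mathematische Zeitschrift*, vol. 298, 2021.

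[13] M. P. Schützenberger, "A remark on finite transducers," *Information and Control*, vol. 4, pp. 185–196, 1961.

[14] E. Kushilevitz, N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.
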